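\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Smooth Convex Optimization with an Arbitrary Linear Gradient Oracle:\\ Dimension-Free Complexity up to Logarithms}
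\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the minimization of $\phi(Cx)$, where $x$ is a matrix, $C$ is known, and $\phi$ is convex with an $L$-Lipschitz gradient in the Euclidean norm. An oracle call returns the exact projection of the columns of $\nabla\phi$ onto a subspace, which the method selects from a prescribed finite family with prescribed costs. Block derivatives, overlapping blocks, one-sided sketches and mini-batch gradients are oracles of this kind. We show that, for every such oracle, the complexity of optimization is determined by the difficulty of recovering a single gradient. Let $e(t)$ be the smallest root-mean-square error with which $C^Tg$, $\|g\|\le1$, can be recovered by a randomized linear rule of cost $t$, and let $T$ be the cost of exact recovery. In the worst case over the number of columns, the randomized oracle complexity of reaching accuracy $\e$ on a ball of radius $R$ is
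\[
T+\Big(\sup_{t>0}t\,e(t)\Big)\sqrt{LR^2/\e},
\]
up to a factor $O(\ln^{3/2}(2T))$. The upper bound is attained by one multilevel accelerated method, which works in every dimension and with any convex constraint. The lower bound holds for all adaptive randomized methods and uses quadratics with exponentially many columns. We also treat strongly convex problems, and we apply the result to overlapping blocks and to finite sums with replicated data.
\end{abstract}

\section*{Introduction}

In this paper, we study smooth convex problems in which a method sees only a part of the gradient at a time. This part may be a block of partial derivatives, a derivative along a direction, or the gradient of one term of a sum. Each of these oracles admits an accelerated randomized method, whose complexity is proportional to $1/\sqrt\e$. The factor in front of $1/\sqrt\e$ is $n$ for $n$ blocks and $\sqrt n$ for $n$ summands. So far it has been found separately for each oracle, with a separate method and, where one is known, a separate lower bound.

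Dvurechensky, Gasnikov, Tyurin and Zholobov \cite{DGTZ} asked whether accelerated randomized methods can be produced systematically. They described a randomized gradient as a random projection followed by a random reconstruction, and they gave three conditions on it that suffice for acceleration. Their framework does not say which randomized gradient should be built from a given oracle, or whether the resulting rate is the best possible. They also point out that empirical risk minimization lies outside it. This leads to the question of the present paper. \textit{Given the linear measurements of the gradient that are available, and their costs, what is the best possible rate, and does one method attain it in all cases?} We answer it, up to a logarithmic factor that does not depend on $\e$, for Euclidean smoothness and exact oracles in the dimension-free model. The answer is a quantity defined by linear algebra alone.

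\subsection*{Related Work}

Accelerated random coordinate descent was introduced in \cite{Nes12}. Non-uniform sampling was developed in \cite{LS,AQRY,NSt}, and arbitrary samplings of coordinates in \cite{HR}. Accelerated random directional search goes back to \cite{NSp}, and random subspaces are treated in the recent paper \cite{OPT}. Accelerated methods for finite sums were given in \cite{LZ,AZ}. The paper \cite{Iv} separates the complexities of two oracles with different costs.

The closest upper bound that we know is in \cite{HKR}. That paper builds on the gradient sketching of \cite{HMR}, allows a non-separable regularizer, and obtains finite sums as a special case by lifting the problem to a product space. We use the same lifting. The method of \cite{HKR} samples coordinates, uses one fixed unbiased estimator and keeps one reference point. Its guarantee can be polynomially worse than the optimal one, see Remark~\ref{rm:one}.

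Lower bounds for the full gradient are classical \cite{NY,Nes04}. For finite sums, \cite{WS} proves a tight bound against all randomized methods. For coordinate oracles, bounds under span assumptions appear in \cite{LS,HFY}. The recent bounds of \cite{Dorn} concern exact function values in a given dimension, which is a different regime from ours. Each of these constructions is designed for one oracle. We do not know an earlier lower bound that adapts to an arbitrary family of measurements. Minimal recovery errors such as $e(t)$ are a standard object for linear problems in information-based complexity \cite{TWW}.

\subsection*{Our Approach and Contributions}

Our framework has two parts, a method and a hard function. Both are built from the recovery errors $e(t)$, and both lead to the constant $\Lambda=\sup_t t\,e(t)$.

The method keeps one reference point for each scale of cost. A cheap and crude recovery rule is applied often, to the difference of gradients at the current point and at a recent reference point. An expensive and accurate rule is applied rarely, with an older reference point. The ingredients are known: nested reference points \cite{ZXG}, removal of bias by a randomly chosen level \cite{RG}, attraction of the iterate to reference points \cite{AZ,SSNM}, their random renewal \cite{KHR}, and the extragradient step \cite{Nem}. We combine them so that biased rules at all scales are used together without multiplying the losses of different levels.

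The hard function is a chain in the spirit of \cite{NY,Nes04}. By duality, there is a matrix of which no collection of calls of cost $t/2$ reveals more than a fixed fraction. The $k$-th link of our chain is the $k$-th tensor power of this matrix. A method can learn something about distant links quickly, but the fraction that it learns is exponentially small unless it pays a cost of order $t$ per link.

Our contributions are the following.
\begin{itemize}
\item For every finite family of subspaces, and for infinite families under a non-degeneracy condition, we give a method with expected oracle cost $O\big(T\ln(2T)+\Lambda\ln^{3/2}(2T)\sqrt{LR^2/\e}\big)$. It allows any convex constraint and any known convex composite term. See Theorem~\ref{th:upper}.
\item For the same oracles, we prove that every randomized method needs cost $\Omega\big(T+\Lambda\sqrt{LR^2/\e}\big)$ on a ball when the number of columns is large. See Theorem~\ref{th:lower} and Corollary~\ref{cor:main}, which is our main result.
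\item We show that $\Lambda$ also governs the linear rate for strongly convex problems. See Theorem~\ref{th:strong}.
\item We compute $\Lambda$ in several settings. For overlapping blocks and a diagonal smoothness matrix, it is given by fractional covering numbers. For a finite sum stored in groups of $b$ terms, a suitable way of storing each term twice reduces the leading term of the complexity by a factor $\sqrt b$, up to logarithms. See section~\ref{S:appl}.
\end{itemize}

Throughout, we count only the cost of the oracle. Nearly optimal recovery rules always exist and are explicit in our examples, but we do not claim that they can always be computed efficiently. Our smoothness assumption is a quadratic upper bound in a known Euclidean metric. It is stronger than the block-wise Lipschitz condition used for product sets in \cite{DGTZ}.

Section~\ref{S:prel} states the problem and defines the recovery errors. Section~\ref{S:method} presents the method, and section~\ref{S:lower} proves the lower bound. Section~\ref{S:strong} deals with strong convexity, and section~\ref{S:appl} contains the applications.

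\section{Preliminaries}\label{S:prel}

\subsection{Notation}

The variable $x$ belongs to $E=\R^{m\times d}$. Its rows are thought of as $m$ blocks of dimension $d$. Vectors, matrices and tensors carry the Euclidean (Frobenius) inner product and norm $\|\cdot\|$, and $\|\cdot\|_{\op}$ is the operator norm. For a subspace $S\subseteq\R^n$, $P_S$ is the orthogonal projector onto $S$. The symbols $O$, $\Omega$ and $\asymp$ hide absolute constants only.

Given a nonempty closed convex set $Q\subseteq E$, a convex function $h:E\to\R$ and $\alpha>0$, we put
\[
\Prox_\alpha(u,v)=\arg\min_{x\in Q}\Big\{\tfrac12\|x-u\|^2+\alpha\la v,x\ra+\alpha h(x)\Big\}.
\]
By strong convexity of this auxiliary problem, $u_+=\Prox_\alpha(u,v)$ satisfies, for all $x\in Q$,
\begin{equation}\label{eq:prox}
\alpha\big(\la v,u_+-x\ra+h(u_+)-h(x)\big)\le\tfrac12\|u-x\|^2-\tfrac12\|u_+-x\|^2-\tfrac12\|u_+-u\|^2 .
\end{equation}

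\subsection{Problem Statement and Assumptions}

We consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in Q}F(x),\qquad F(x)=f(x)+h(x),\qquad f(x)=\phi(Cx).
\end{equation}
The nonzero matrix $C\in\R^{n\times m}$, the set $Q$ and the function $h$ are known, and $\phi:\R^{n\times d}\to\R$ is unknown. We assume that there is a solution $x_*$ and write $F_*=F(x_*)$. We also write $g(x)=\nabla\phi(Cx)$, so that $\nabla f(x)=C^Tg(x)$.

Two examples explain the role of $C$. If $C=I$, a row of $g(x)$ is a block derivative of $f$. If $f=\frac1n\sum_jf_j$ is a finite sum on $\R^d$, we take $m=1$, $C=n^{-1/2}(1,\dots,1)^T$ and $\phi(y)=\frac1n\sum_jf_j(\sqrt n\,y_j)$, where $y_j$ are the rows of $y$. Then a row of $g(x)$ is a multiple of $\nabla f_j(x)$. In both cases the oracle projects the columns of $\nabla\phi$ onto a coordinate axis of $\R^n$. We allow any subspaces in place of the axes.

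\begin{assumption}[Linear Oracle]\label{as:oracle}
We are given a family $\cS$ of subspaces of $\R^n$ and positive integers $\cost(S)$, $S\in\cS$. A call specifies $y\in\R^{n\times d}$ and $S\in\cS$. It costs $\cost(S)$ and returns $\phi(y)$ and $P_S\nabla\phi(y)$. The span of the family contains the range of $C$.
\end{assumption}

Our method does not use the values $\phi(y)$. We include them to strengthen the lower bound.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $\phi$ is convex, and $\nabla\phi$ is $L$-Lipschitz on $\R^{n\times d}$.
\end{assumption}

By \cite[Theorem 2.1.5]{Nes04} applied to $\phi$, this gives
\begin{equation}\label{eq:coco}
\|g(w)-g(y)\|^2\le2L\big(f(w)-f(y)-\la\nabla f(y),w-y\ra\big),\qquad w,y\in E .
\end{equation}
Smoothness with respect to another known Euclidean norm on $\R^n$ reduces to this case by a linear change of $C$ and $\cS$.

For $t\ge0$, let $\cS_t$ be the set of all sums $S_1+\dots+S_q$ of members of $\cS$ with total cost at most $t$, including $\{0\}$. For $S\in\cS_t$, the matrix $P_S\nabla\phi(y)$ can be computed at cost $t$. Let $T$ be the least $t$ for which some $S\in\cS_t$ contains the range of $C$. Then $\nabla f(x)$ can be computed at cost $T$.

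\begin{definition}
A \emph{recovery operator} is a random matrix $\cR=VP_S$ with finitely many values, where $V\in\R^{m\times n}$ and $S$ is a sum of members of $\cS$. Its cost is the total cost of these members. It \emph{has error} $\delta$ if
\[
\E\|\cR g-C^Tg\|^2\le\delta^2\|g\|^2\qquad\text{for all }g\in\R^n .
\]
We denote by $e(t)$ the infimum of the errors of operators whose cost never exceeds $t$.
\end{definition}

This is the pair of a projection and a reconstruction from \cite{DGTZ}, except that bias is allowed. The same error bound holds for matrices $g$, column by column. The function $e$ is non-increasing, equals $\|C\|_{\op}$ for $t<1$, and vanishes for $t\ge T$. Put $t_l=8^l/2$, let $J\ge1$ be the least index with $t_J\ge T$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\sup_{t>0}t\,e(t),\qquad
\bar\Lambda=\Big(\sum_{l=0}^{J-1}\big(t_l\,e(t_l)\big)^{2/3}\Big)^{3/2}.
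\end{equation}
Then $8^J<16T$ and $\Lambda/8\le\bar\Lambda\le J^{3/2}\Lambda$. None of these quantities depends on $d$.

We need a dual description of $e(t)$. For $G\in\R^{n\times n}$ and a subspace $S$, let $\Pi_{G,S}$ be the orthogonal projector onto $G^TS$, which is the row space of $P_SG$. Put
\[
\err(G,S)=\min_V\|C^TG-VP_SG\|=\|C^TG(I-\Pi_{G,S})\| .
\]

\begin{lemma}\label{lm:dual}
For all $t\ge0$,
\begin{equation}\label{eq:dual}
e(t)=\max_{\|G\|=1}\ \inf_{S\in\cS_t}\err(G,S).
\end{equation}
If a recovery operator has expected cost at most $t>0$ and error $\delta>0$, then $e(2t)\le\sqrt2\,\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the convex hull of the matrices $(C^T-VP_S)^T(C^T-VP_S)$ with $S\in\cS_t$. Let $\mathcal X$ be the compact convex set of positive semidefinite matrices of trace one. Then $e(t)^2=\inf_{Y\in\mathcal Y}\max_{X\in\mathcal X}\tr(XY)$. By the minimax theorem \cite{Sion}, the infimum and the maximum can be exchanged. Writing $X=GG^T$ and minimizing over $V$, we get \eqref{eq:dual}.

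For the second statement, fix $G$ with $\|G\|=1$. The expectation of $\cost(\cR)/t+\|\cR G-C^TG\|^2/\delta^2$ is at most $2$. Hence some realization has $S\in\cS_{2t}$ and $\err(G,S)^2\le2\delta^2$, and \eqref{eq:dual} applies.
\end{proof}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
$e(t)>0$ for all $t<T$.
\end{assumption}

This holds for every finite family $\cS$, by \eqref{eq:dual} with $G=I/\sqrt n$. It excludes only infinite families in which the range of $C$ is approximated arbitrarily well at a cost below $T$.

\section{Multilevel Accelerated Randomized Method}\label{S:method}

In this section, we present the method and bound its cost. It stores $J$ reference points $w^l$ and estimates $v^l$ of the gradients $\nabla f(w^l)$.

\begin{algo}[Multilevel Accelerated Randomized Method]\label{alg}\

\noindent\textbf{Input:} a point $u_0\in Q$; recovery operators $\cR_0=0,\cR_1,\dots,\cR_{J-1}$ with errors $\delta_0,\dots,\delta_{J-1}>0$; positive probabilities $p_1,\dots,p_J$ with sum one and $p_{l+1}\le p_l/2$.

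\noindent Set
\[
\rho^2=\sum_{l=1}^J\frac{\delta_{l-1}^2}{p_l^2},\qquad\beta_l=\frac{\delta_{l-1}^2}{\rho^2p_l^2},\qquad A_0=\frac1{L\rho^2}.
\]
Compute $x_0=\Prox_{A_0}(u_0,\nabla f(u_0))$, and set $w_0^l=x_0$, $v_0^l=\nabla f(x_0)$ for $l=1,\dots,J$.

\noindent\textbf{For} $k=0,1,\dots$:
\begin{enumerate}
\item Set
\begin{equation}\label{eq:alpha}
\alpha_{k+1}=\min\Big\{\frac{p_JA_k}{24},\ \frac{\sqrt{A_k/L}}{10\rho}\Big\},\quad A_{k+1}=A_k+\alpha_{k+1},\quad\lambda_l=\beta_l(p_lA_{k+1}-\alpha_{k+1}).
\end{equation}
\item Compute
\begin{equation}\label{eq:y}
\hat u=\Prox_{\alpha_{k+1}}(u_k,v_k^1),\qquad y=\frac{\alpha_{k+1}\hat u+\sum_l\lambda_lw_k^l}{\alpha_{k+1}+\sum_l\lambda_l}.
\end{equation}
\item Draw $\ell\in\{1,\dots,J\}$ with probabilities $p_l$. With fresh samples of the operators, compute $z^{\ell-1}$ and $z^\ell$, where
\begin{equation}\label{eq:z}
z^j=v_k^{j+1}+\cR_j\big(g(y)-g(w_k^{j+1})\big)\quad(0\le j<J),\qquad z^J=\nabla f(y).
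\end{equation}
\item Compute $\widetilde\nabla=v_k^1+(z^\ell-z^{\ell-1})/p_\ell$ and $u_{k+1}=\Prox_{\alpha_{k+1}}(u_k,\widetilde\nabla)$.
\item Set $(w_{k+1}^\ell,v_{k+1}^\ell)=(y,z^\ell)$ and keep the other pairs unchanged.
\end{enumerate}
\textbf{Output} after $k$ iterations: $x_k=\sum_l\beta_lw_k^l$.
\end{algo}

We have $\sum_l\beta_l=1$, and \eqref{eq:alpha} gives
\begin{equation}\label{eq:lam}
\lambda_l\ge\tfrac{23}{24}\beta_lp_lA_k>0 .
\end{equation}
Thus the points $y$, $w_k^l$ and $x_k$ belong to $Q$. Let $\E_{k+1}$ be the expectation conditioned on the first $k$ iterations. These iterations determine $\hat u$ and $y$. In the analysis we may suppose that all $z^j$ are sampled before $\ell$. Since $z^0=v_k^1$, the sum over $\ell$ telescopes, and
\begin{equation}\label{eq:unb}
\E_{k+1}\widetilde\nabla=\nabla f(y).
\end{equation}
We use the notation
\[
\Delta_k=\sum_l\beta_l\big(F(w_k^l)-F_*\big),\qquad
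\Psi_k=\sum_l\frac{\|v_k^l-\nabla f(w_k^l)\|^2}{p_l^2},
\]
and, within one iteration, $D_l=f(w_k^l)-f(y)-\la\nabla f(y),w_k^l-y\ra\ge0$.

\begin{lemma}\label{lm:step}
For all $k\ge0$,
\[
\E_{k+1}\Big[A_{k+1}\Delta_{k+1}+\tfrac12\|u_{k+1}-x_*\|^2\Big]\le A_k\Delta_k+\tfrac12\|u_k-x_*\|^2+\frac{\alpha_{k+1}^2}2\E_{k+1}\|\widetilde\nabla-v_k^1\|^2-\sum_l\lambda_lD_l .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_{k+1}$. We add inequality \eqref{eq:prox} for $u_{k+1}$ with $x=x_*$, inequality \eqref{eq:prox} for $\hat u$ with $x=u_{k+1}$, and
\[
\alpha\la\widetilde\nabla-v_k^1,\hat u-u_{k+1}\ra\le\tfrac{\alpha^2}2\|\widetilde\nabla-v_k^1\|^2+\tfrac12\|\hat u-u_{k+1}\|^2 .
\]
Taking the expectation and using \eqref{eq:unb}, we obtain
\begin{equation}\label{eq:mp}
\alpha\big(\la\nabla f(y),\hat u-x_*\ra+h(\hat u)-h(x_*)\big)\le\tfrac12\|u_k-x_*\|^2-\tfrac12\E_{k+1}\|u_{k+1}-x_*\|^2+\tfrac{\alpha^2}2\E_{k+1}\|\widetilde\nabla-v_k^1\|^2 .
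\end{equation}
By \eqref{eq:y} and convexity of $h$,
\[
\alpha(\hat u-y)=\sum_l\lambda_l(y-w_k^l),\qquad\alpha\big(h(\hat u)-h(y)\big)\ge\sum_l\lambda_l\big(h(y)-h(w_k^l)\big).
\]
Also $\la\nabla f(y),y-x_*\ra\ge f(y)-f(x_*)$. Hence the left side of \eqref{eq:mp} is at least
\[
\alpha\big(F(y)-F_*\big)+\sum_l\lambda_l\big(F(y)-F(w_k^l)\big)+\sum_l\lambda_lD_l .
\]
Since $\beta_l\alpha+\lambda_l=\beta_lp_lA_{k+1}$ and $-\lambda_l=\beta_l\big((1-p_l)A_{k+1}-A_k\big)$, the first two terms add up to $A_{k+1}\E_{k+1}\Delta_{k+1}-A_k\Delta_k$.
\end{proof}

\begin{lemma}\label{lm:var}
For all $k\ge0$,
\[
\frac{\alpha_{k+1}^2}2\E_{k+1}\|\widetilde\nabla-v_k^1\|^2+16\alpha_{k+2}^2\E_{k+1}\Psi_{k+1}\le16\alpha_{k+1}^2\Psi_k+\sum_l\lambda_lD_l .
\]
\end{lemma}

\begin{proof}
Put $\zeta_j=\E_{k+1}\|z^j-\nabla f(y)\|^2$ and
\[
X=\sum_{l=1}^J\frac{\|v_k^l-\nabla f(w_k^l)\|^2}{p_l},\qquad Z=\sum_{l=1}^J\frac{\zeta_{l-1}}{p_l},\qquad W=2L\sum_{l=1}^J\frac{\delta_{l-1}^2D_l}{p_l}.
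\]
By \eqref{eq:z},
\[
z^{l-1}-\nabla f(y)=\big(v_k^l-\nabla f(w_k^l)\big)+(\cR_{l-1}-C^T)\big(g(y)-g(w_k^l)\big).
\]
The inequality $\|a+b\|^2\le\frac43\|a\|^2+4\|b\|^2$ and \eqref{eq:coco} give $Z\le\frac43X+4W$. Since $\zeta_J=0$ and $p_{l+1}\le p_l/2$, we also have $\sum_{l=1}^J\zeta_l/p_l\le Z/2$. Therefore
\[
\tfrac12\E_{k+1}\|\widetilde\nabla-v_k^1\|^2\le\sum_l\frac{\zeta_l+\zeta_{l-1}}{p_l}\le\tfrac32Z,\qquad
\E_{k+1}\Psi_{k+1}=\Psi_k-X+\sum_l\frac{\zeta_l}{p_l}\le\Psi_k-X+\tfrac12Z .
\]
By \eqref{eq:alpha}, $\alpha_{k+2}/\alpha_{k+1}\le A_{k+1}/A_k\le1+p_J/24$, so $\alpha_{k+2}^2/\alpha_{k+1}^2\le1+p_J/8\le9/8$. Moreover, $0\le\Psi_k-X\le X/p_J$. Thus the left side of the claim, divided by $\alpha_{k+1}^2$, is at most
\[
\tfrac32Z+16\big(\Psi_k-\tfrac78X+\tfrac9{16}Z\big)=16\Psi_k-14X+\tfrac{21}2Z\le16\Psi_k+42W .
\]
Finally, by \eqref{eq:alpha} and \eqref{eq:lam},
\[
42\alpha_{k+1}^2W=84L\rho^2\alpha_{k+1}^2\sum_l\beta_lp_lD_l\le0.84\,A_k\sum_l\beta_lp_lD_l\le\sum_l\lambda_lD_l .\qedhere
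\]
\end{proof}

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:oracle} and~\ref{as:smooth} hold. Then, for all $k\ge0$, Algorithm~\ref{alg} satisfies
\[
\E F(x_k)-F_*\le\frac{\|u_0-x_*\|^2}{A_k}.
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:step} and~\ref{lm:var}, the expectation of $A_k\Delta_k+\frac12\|u_k-x_*\|^2+16\alpha_{k+1}^2\Psi_k$ does not increase with $k$. We have $\Psi_0=0$. Since $\rho\ge\delta_0\ge\|C\|_{\op}$, the gradient of $f$ is $(1/A_0)$-Lipschitz. Hence
\[
f(x_0)\le f(x_*)+\la\nabla f(u_0),x_0-x_*\ra+\frac{\|x_0-u_0\|^2}{2A_0},
\]
and \eqref{eq:prox} gives $A_0\Delta_0\le\frac12\|u_0-x_*\|^2$. It remains to note that $F(x_k)-F_*\le\Delta_k$ by convexity.
\end{proof}

We next estimate how fast $A_k$ grows.

\begin{lemma}\label{lm:growth}
Let $k_0=\frac{50}{p_J}\ln\frac3{p_J}$. Then $A_k\ge(k-k_0)^2/(441L\rho^2)$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
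The numbers $a_k=L\rho^2A_k$ satisfy $a_0=1$ and $a_{k+1}=a_k+\min\{p_Ja_k/24,\sqrt{a_k}/10\}$. While $a_k\le(2.4/p_J)^2$, each step increases $\ln a_k$ by at least $p_J/25$. So there are at most $k_0$ such steps. Each later step increases $\sqrt{a_k}$ by at least $0.1/(1+\sqrt{1.1})>1/21$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:oracle}--\ref{as:nondeg} hold. The operators and probabilities of Algorithm~\ref{alg} can be chosen, depending only on $C$ and the oracle, so that the following is true. If $\|u_0-x_*\|\le R$, then after a number of iterations determined by $LR^2/\e$ we have $\E F(x_k)-F_*\le\e$, and the expected total cost is
\[
O\Big(T\ln(2T)+\bar\Lambda\sqrt{LR^2/\e}\Big).
\]
\end{theorem}

\begin{proof}
For $l<J$, choose $\cR_l$ with cost at most $t_l$ and error $\delta_l=2e(t_l)>0$. Since $t_0<1$, we have $\cR_0=0$. Put $b_l=(t_{l-1}\delta_{l-1})^{2/3}$, $b=\sum_{l=1}^Jb_l=(2\bar\Lambda)^{2/3}$, and
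\[
p_l=\frac{8^{-l}}{\Sigma}\Big(\frac{b_l}b+4^{l-J}\Big),
\]
where $\Sigma$ is the normalizing constant. Since $b_{l+1}\le4b_l$, we have $p_{l+1}\le p_l/2$. The expressions in parentheses sum to at most $7/3$, so $\Sigma<1$.

An iteration with $\ell=l$ costs at most $2t_l+2t_{l-1}=\frac98\,8^l$. Hence the expected cost of an iteration is at most $3/\Sigma$. Since $\delta_{l-1}=16\cdot8^{-l}b_l^{3/2}$, we have $\delta_{l-1}/p_l\le16\Sigma b\sqrt{b_l}$. Therefore
\[
\rho\le16\Sigma b^{3/2}=32\Sigma\bar\Lambda,\qquad1\le1/p_J\le\Sigma\,8^J\le16\Sigma T .
\]
By Theorem~\ref{th:rate} and Lemma~\ref{lm:growth}, it suffices to make
\[
\Big\lceil k_0+21\rho\sqrt{LR^2/\e}\Big\rceil=\Sigma\cdot O\Big(T\ln(2T)+\bar\Lambda\sqrt{LR^2/\e}\Big)
\]
iterations. We multiply this by $3/\Sigma$ and add the cost $2T$ of the initialization.
\end{proof}

\begin{remark}\label{rm:explicit}
The proof uses only the expected costs of the operators. Any operators with expected costs at most $t_l$ and non-increasing errors $\delta_l$, with $\cR_0=0$, give the same bound with $\delta_l$ in place of $e(t_l)$ in \eqref{eq:Lambda}.
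\end{remark}

\section{Lower Complexity Bound}\label{S:lower}

In this section, Assumptions~\ref{as:oracle} and~\ref{as:nondeg} are in force. A \emph{method with budget $N$} chooses its calls, and then its output $\hat x\in Q$, as measurable functions of the previous answers and of a random seed. The total cost of its calls never exceeds $N$. The query points $y$ are arbitrary. In particular, they need not be bounded or have the form $Cx$.

We first extract from $\Lambda$ a matrix $\psi$ that cheap calls cannot reveal.

\begin{lemma}\label{lm:psi}
There are numbers $t\in(0,T)$ and $a>0$, matrices $G\in\R^{n\times n}$ and $B,\psi\in\R^{m\times n}$, and orthogonal projectors $P$ in $\R^n$ and $P'$ in $\R^m$, such that
\begin{gather}
at\ge\Lambda/4,\qquad\|G\|\le1,\qquad\|\psi\|=1,\qquad\|B\|_{\op}\le8,\label{eq:psi1}\\
PC=CP',\qquad BC=aP',\qquad B^T\psi=PG,\qquad P'\psi=\psi,\label{eq:psi2}\\
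\|\psi\,\Pi_{G,S}\|^2\le63/64\qquad\text{for all }S\in\cS_{t/2}.\label{eq:psi3}
\end{gather}
\end{lemma}

\begin{proof}
Choose $t$ with $t\,e(t)>\Lambda/2$ and write $\delta=e(t)$. Then $t<T$. Let $G_0$ attain the maximum in \eqref{eq:dual}. Since $e(t/2)\le2\Lambda/t<4\delta$, formula \eqref{eq:dual} gives $S_0\in\cS_{t/2}$ with $\err(G_0,S_0)\le4\delta$. Put $G=G_0(I-\Pi_{G_0,S_0})$. Then $\|G\|\le1$ and $\|C^TG\|\le4\delta$.

For any $S$, the space $G_0^T(S_0+S)$ is the orthogonal sum of $G_0^TS_0$ and $G^TS$. Hence $G(I-\Pi_{G,S})=G_0(I-\Pi_{G_0,S_0+S})$, and
\[
\err(G,S)=\err(G_0,S_0+S)\ge\delta\qquad\text{for all }S\in\cS_{t/2}.
\]
Let $P$ and $P'$ project onto the left and right singular vectors of $C$ with singular values greater than $\delta/2$. Then $\|C^T(I-P)G\|\le\delta/2$, so
\begin{equation}\label{eq:hidden}
\|C^TPG(I-\Pi_{G,S})\|\ge\delta/2\qquad\text{for all }S\in\cS_{t/2}.
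\end{equation}
Put $a=\|C^TPG\|=\|P'C^TG\|\in[\delta/2,4\delta]$, $\psi=C^TPG/a$ and $B=aC^+P$, where $C^+$ is the pseudoinverse. Now \eqref{eq:psi1} and \eqref{eq:psi2} follow from the singular value decomposition. By \eqref{eq:hidden}, $\|\psi(I-\Pi_{G,S})\|\ge1/8$, which is \eqref{eq:psi3}.
\end{proof}

We now define the chain. Fix its length $K$. Let $\cH=\R^{m\times n}$, let $\cH^{\otimes k}$ be its $k$-th tensor power, with $\cH^{\otimes0}=\R$, and put
\[
\R^{d_0}=\bigoplus_{k=0}^{K-1}\cH^{\otimes k}\otimes\R^n .
\]
Matrices $y\in\R^{n\times d_0}$ and $x\in\R^{m\times d_0}$ split into components
\[
y^k\in\cH^{\otimes k}\otimes\R^{n\times n},\qquad x^k\in\cH^{\otimes k}\otimes\R^{m\times n}=\cH^{\otimes(k+1)},\qquad0\le k<K .
\]
The row index of the whole matrix is the row index of the last factor. So multiplication on the left acts on the last factor. A dot denotes the inner product in the last factor. For example, $y^k\cdot G\in\cH^{\otimes k}$ and $\|y^k\cdot G\|\le\|y^k\|$. Put
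\[
s^0=1,\qquad s^{k+1}=By^k\in\cH^{\otimes(k+1)},\qquad r^k=s^k-y^k\cdot G\in\cH^{\otimes k}\qquad(0\le k<K),
\]
and define
\begin{equation}\label{eq:phi0}
\phi_0(y)=\frac12\sum_{k=0}^{K-1}\|r^k\|^2+\frac12\|(I-P)y\|^2 .
\end{equation}
This is a convex quadratic. By \eqref{eq:psi1}, its gradient is Lipschitz with constant $(8+1)^2+1=82$.

Let $y=Cx$ and $\bar x=(I-P')x$. By \eqref{eq:psi2}, $s^{k+1}=aP'x^k$, $(I-P)y=C\bar x$ and $(Py^k)\cdot G=s^{k+1}\cdot\psi$. Hence
\begin{equation}\label{eq:chain}
\phi_0(Cx)=\frac12\sum_{k=0}^{K-1}\Big(\big\|s^k-s^{k+1}\cdot\psi-(C\bar x^k)\cdot G\big\|^2+\|C\bar x^k\|^2\Big).
\end{equation}
With $\sigma_k=\la s^k,\psi^{\otimes k}\ra$, so that $\sigma_0=1$, this yields
\begin{equation}\label{eq:chain2}
\phi_0(Cx)\ge\frac14\sum_{k=0}^{K-1}\|s^k-s^{k+1}\cdot\psi\|^2\ge\frac14\sum_{k=0}^{K-1}(\sigma_k-\sigma_{k+1})^2\ge\frac{(1-\sigma_K)^2}{4K}.
\end{equation}
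On the other hand, the point $x_\circ$ with components $x_\circ^k=\psi^{\otimes(k+1)}/a$ satisfies
\begin{equation}\label{eq:xcirc}
\phi_0(Cx_\circ)=0,\qquad\|x_\circ\|=R_0:=\sqrt K/a .
\end{equation}

Next we describe what a sequence of calls $S_1,\dots,S_q\in\cS$ can reveal. Let $\cH_j\subseteq\cH$ consist of the matrices with rows in $G^TS_j$. Put $\cT_0(i,j)=\R$ and, for $k\ge1$,
\[
\cT_k(i,j)=\sum_{i<j_1<\dots<j_k\le j}\cH_{j_1}\otimes\dots\otimes\cH_{j_k}.
\]
Empty sums are $\{0\}$. Define increasing subspaces of $\R^{d_0}$ by
\[
\cV_j=\bigoplus_{k=0}^{K-1}\ \sum_{i=1}^j\cT_k(0,i-1)\otimes G^TS_i .
\]
The space $\cV_j$ depends only on $S_1,\dots,S_j$. A matrix $x\in\R^{m\times d_0}$ has its rows in $\cV_j$ if and only if $x^k\in\cT_{k+1}(0,j)$ for all $k$.

\begin{lemma}\label{lm:span}
For all $j\ge1$,
\begin{equation}\label{eq:span}
\text{if the rows of $y$ are in $\cV_{j-1}$, then the rows of $P_{S_j}\nabla\phi_0(y)$ are in $\cV_j$.}
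\end{equation}
\end{lemma}

\begin{proof}
With $r^K=0$, the $k$-th component of the gradient is
\[
B^Tr^{k+1}+(I-P)y^k-r^k\otimes G .
\]
Multiplication on the left only forms linear combinations of rows. Hence $s^k\in\cT_k(0,j-1)$ for all $k$. By the definition of $\cV_{j-1}$, also $y^k\cdot G\in\cT_k(0,j-1)$. Thus $r^k\in\cT_k(0,j-1)$ for all $k$. It follows that the first two terms have their rows in $\cV_{j-1}$, and this remains true after multiplication by $P_{S_j}$. The rows of $r^k\otimes P_{S_j}G$ belong to $\cT_k(0,j-1)\otimes G^TS_j\subseteq\cV_j$.
\end{proof}

The following lemma is the central estimate. The subspaces $\cH_j$ may be in any relative position.

\begin{lemma}\label{lm:overlap}
If $S_1,\dots,S_q$ have total cost at most $N$, then the squared norm of the projection of $\psi^{\otimes k}$ onto $\cT_k(0,q)$ is at most $4^{N/t}(127/128)^k$.
\end{lemma}

\begin{proof}
Let $\omega_k(i)$ be the squared norm of the projection of $\psi^{\otimes k}$ onto $\cT_k(i,q)$, and let $N_i=\sum_{j>i}\cost(S_j)$. We prove by induction on $k$ that
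\[
\omega_k(i)\le4^{N_i/t}(127/128)^k\qquad\text{for all }i=0,\dots,q.
\]
This is clear for $k=0$. Let $k\ge1$ and fix $i$. For $j>i$, let $\cH_j'$ be the orthogonal complement of $\cH_{i+1}+\dots+\cH_{j-1}$ in $\cH_{i+1}+\dots+\cH_j$. We have $\cH_j\subseteq\cH'_{i+1}\oplus\dots\oplus\cH'_j$, and the spaces $\cT_{k-1}(j,q)$ decrease with $j$. Therefore
\[
\cT_k(i,q)=\sum_{j>i}\cH_j\otimes\cT_{k-1}(j,q)\subseteq\bigoplus_{j>i}\cH_j'\otimes\cT_{k-1}(j,q),
\]
and the last sum is orthogonal. Let $\pi_j$ be the squared norm of the projection of $\psi$ onto $\cH_j'$. Then $\sum_j\pi_j\le1$ and
\[
\omega_k(i)\le\sum_{j>i}\pi_j\,\omega_{k-1}(j)\le4^{N_i/t}\Big(\frac{127}{128}\Big)^{k-1}\sum_{j>i}\pi_j\,4^{-(N_i-N_j)/t}.
\]
The indices $j>i$ with $N_i-N_j\le t/2$ form an initial segment. The sum $S$ of the corresponding subspaces $S_j$ belongs to $\cS_{t/2}$, and the corresponding $\pi_j$ add up to $\|\psi\,\Pi_{G,S}\|^2\le63/64$ by \eqref{eq:psi3}. For all other $j$, we have $4^{-(N_i-N_j)/t}\le1/2$. So the last sum is at most $\frac12+\frac12\cdot\frac{63}{64}=\frac{127}{128}$.
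\end{proof}

It remains to deal with methods that query points outside the spaces $\cV_j$. For a randomly rotated quadratic, such queries amount to fresh Gaussian vectors. This observation underlies the reduction to block Krylov methods in \cite{Chewi}. We make the Gaussian vectors harmless by adding many copies of the quadratic part.

Let $\phi_0$ be any convex polynomial of degree at most two on $\R^{n\times d_0}$, and let $\phi_0^{(2)}\ge0$ be its homogeneous quadratic part. For $d=d_0M$ and an orthogonal $d\times d$ matrix $U$, define
\[
\Phi(y_1,\dots,y_M)=\phi_0(y_1)+\sum_{i=2}^M\phi_0^{(2)}(y_i),\qquad\phi_U(y)=\Phi(yU),
\]
where $y_i\in\R^{n\times d_0}$. The gradients of $\phi_U$ and $\phi_0$ have the same Lipschitz constant.

\begin{lemma}\label{lm:lift}
Suppose that $\phi_0$ satisfies \eqref{eq:span} for some increasing subspaces $\cV_j$ that depend only on $S_1,\dots,S_j$. Let $\eta>0$ and $M\ge4d_0(nN+m)/\eta^2$. Run a method with budget $N$ on $\phi_U$, where $U$ is uniformly distributed. Let $q$ be the number of its calls, and let $x$ consist of the first $d_0$ columns of $\hat xU$. Then, with probability at least $3/4$, there is a matrix $\tilde x$ with rows in $\cV_q$ such that
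\[
\|\tilde x\|\le\|\hat x\|,\qquad\|x-\tilde x\|\le\eta\|\hat x\| .
\]
\end{lemma}

\begin{proof}
Fix the seed of the method. We expose $U$ gradually, keeping an orthonormal system of row vectors $\xi_1,\xi_2,\dots$ together with their images $\xi_i'=\xi_iU$.

At a call $(y,S)$, we first extend the system $(\xi_i)$ by the Gram--Schmidt procedure until its span contains the rows of $y$, and we expose the new images. We call these \emph{forward steps}. They determine $yU$, and hence $\phi_U(y)$ and $P_S\nabla\Phi(yU)$. We then extend $(\xi_i')$ until its span contains the rows of $P_S\nabla\Phi(yU)$, and we expose the new preimages. These \emph{backward steps} determine the answer $P_S\nabla\Phi(yU)U^T$. At the end we make forward steps for the rows of $\hat x$.

At every step, one vector of the new pair is a function of the pairs exposed earlier. By induction and invariance of the uniform distribution, $U$ is conditionally uniform among the orthogonal matrices that agree with the exposed pairs. So, in a forward step, the new image is uniform on the unit sphere of the orthogonal complement of the earlier images. Without changing the joint law, we may generate it by projecting a fresh standard Gaussian vector onto this complement and normalizing. There are at most $nN+m$ forward steps, and we draw the Gaussian vectors for all of them in advance.

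Identify $\R^d$ with $\R^{d_0}\otimes\R^M$, so that the first $d_0$ columns correspond to the first basis vector $\mathbf e\in\R^M$. Each Gaussian vector consists of $d_0$ independent Gaussian vectors in $\R^M$. Let $\mathcal Z\subseteq\R^M$ be the span of all of them. Its law is rotation invariant, so $\E\|P_{\mathcal Z}\mathbf e\|^2\le d_0(nN+m)/M$. By Markov's inequality, $\|P_{\mathcal Z}\mathbf e\|\le\eta$ with probability at least $3/4$.

We claim that after $j$ calls all exposed images belong to
\[
\mathcal W_j=\cV_j\otimes\mathbf e+\R^{d_0}\otimes\mathcal Z .
\]
Forward steps do not leave this space, because it contains all the Gaussian vectors. So, at call $j$, we have $yU=y'\otimes\mathbf e+y''$, where $y'$ has rows in $\cV_{j-1}$ and $y''\in\R^{n\times d_0}\otimes\mathcal Z$. Then
\[
\nabla\Phi(yU)=\nabla\phi_0(y')\otimes\mathbf e+(\nabla^2\phi_0\otimes I_M)\,y'',
\]
and the second term again belongs to $\R^{n\times d_0}\otimes\mathcal Z$. By \eqref{eq:span}, the backward steps stay in $\mathcal W_j$. This proves the claim, and it shows that the rows of $\hat xU$ are in $\mathcal W_q$.

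The matrix $x$ is the contraction of $\hat xU$ with $\mathbf e$ in the factor $\R^M$. Let $\tilde x$ be its contraction with $\mathbf e-P_{\mathcal Z}\mathbf e$. This vector is orthogonal to $\mathcal Z$, so the rows of $\tilde x$ are in $\cV_q$. Its norm is at most one, and its distance from $\mathbf e$ is at most $\eta$ on the event above. The two inequalities follow.
\end{proof}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:oracle} and~\ref{as:nondeg} hold, let $L,R>0$, $h=0$ and $Q=\{x:\|x\|\le R\}$. For every $N$ there is $d$ such that the following holds for every method with budget $N$.
\begin{enumerate}
\item If $N<T$, then for every $\e>0$ there is a linear function $\phi$ for which $F(\hat x)-F_*>\e$ with probability at least $3/4$.
\item If $N\ge T$, then there is a quadratic function $\phi$ satisfying Assumption~\ref{as:smooth} for which, with probability at least $3/4$,
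\[
F(\hat x)-F_*\ge10^{-12}\,\frac{\Lambda^2LR^2}{N^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we prove the statement for $\phi_U$ with a random $U$. By averaging, it then holds for some fixed $U$.

1. Let $G_0$ attain the maximum in \eqref{eq:dual} for the cost $N$, and let $b=\|C^TG_0\|\ge e(N)>0$. The function $y\mapsto-\lambda\la G_0,y\ra$ on $\R^{n\times n}$ satisfies \eqref{eq:span} with $\cV_j=G_0^T(S_1+\dots+S_j)$. We apply Lemma~\ref{lm:lift} to it. The optimal value is $-\lambda Rb$. By \eqref{eq:dual}, projecting the rows of $C^TG_0$ onto $\cV_q$ leaves a matrix of norm at most $\sqrt{b^2-e(N)^2}$. So, with probability at least $3/4$,
\[
F(\hat x)-F_*\ge\lambda R\Big(b-\sqrt{b^2-e(N)^2}-\eta b\Big).
\]
We choose $\eta$ so that the last factor is positive, and then choose $\lambda$ large.

2. Take the function \eqref{eq:phi0} with $K=\lceil4000N/t\rceil$. Since $N>t$, by \eqref{eq:psi1},
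\begin{equation}\label{eq:K}
4000\le K\le16004\,aN/\Lambda .
\end{equation}
By Lemma~\ref{lm:overlap}, for every sequence of calls within the budget and every $k\ge K/2$,
\begin{equation}\label{eq:small}
\omega_k(0)\le\exp\Big(\frac{K\ln4}{4000}-\frac K{256}\Big)\le\exp(-0.0035K)\le\frac1{16K}.
\end{equation}
By rescaling the function and its argument, we may assume that $L=82$ and $R=R_0$. Then $F_*=0$ by \eqref{eq:xcirc}. Apply Lemmas~\ref{lm:span} and~\ref{lm:lift} with $\eta=1/(4\sqrt K)$. With probability at least $3/4$, we obtain $\tilde x$ with $\tilde x^{K-1}\in\cT_K(0,q)$. For the point $x$, we then have
\[
\sigma_K=a\la x^{K-1},\psi^{\otimes K}\ra\le aR_0\Big(\sqrt{\omega_K(0)}+\eta\Big)\le\frac12 .
\]
By \eqref{eq:chain2} and \eqref{eq:K},
\[
F(\hat x)\ge\phi_0(Cx)\ge\frac1{16K}=\frac{a^2LR^2}{16\cdot82\,K^2}\ge10^{-12}\,\frac{\Lambda^2LR^2}{N^2}.\qedhere
\]
\end{proof}

We can now state the main result. Let $h=0$ and $Q=\{x:\|x\|\le R\}$. Define $\mathcal N(\e)$ as the least $N$ such that, for every $d$, some method with budget $N$ achieves $F(\hat x)-F_*\le\e$ with probability at least $1/2$ for every $\phi$ satisfying Assumption~\ref{as:smooth}.

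\begin{corollary}\label{cor:main}
There are absolute constants $c_1,c_2>0$ such that, for every matrix $C\ne0$, every oracle satisfying Assumptions~\ref{as:oracle} and~\ref{as:nondeg}, and all $L,R,\e>0$,
\[
c_1\Big(T+\Lambda\sqrt{\frac{LR^2}\e}\Big)\le\mathcal N(\e)\le c_2\Big(T\ln(2T)+\bar\Lambda\sqrt{\frac{LR^2}\e}\Big),\qquad\bar\Lambda\le\Lambda\log_8^{3/2}(16T).
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{th:lower}. For the upper bound, apply Theorem~\ref{th:upper} with $u_0=0$ and accuracy $\e/4$. Stop the method if its cost is about to exceed four times the bound on the expected cost. By Markov's inequality, stopping and missing the accuracy each have probability at most $1/4$.
\end{proof}

\begin{remark}
The number $d$ in Theorem~\ref{th:lower} is exponential in the length of the chain. Some growth of $d$ with $1/\e$ is necessary, since in a fixed dimension cutting-plane methods converge linearly. The upper bound holds for all $d$, including $d=1$.
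\end{remark}

\section{Extension for strongly convex functions}\label{S:strong}

In this section, we show that the same constant controls linear convergence. The upper bound comes from restarts, and the lower bound uses the same chain without a constraint.

\begin{theorem}\label{th:strong}
Let Assumptions~\ref{as:oracle} and~\ref{as:nondeg} hold, and let $L,\mu,R>0$.
\begin{enumerate}
\item Let Assumption~\ref{as:smooth} hold, let $F$ be $\mu$-strongly convex, $\|u_0-x_*\|\le R$ and $\e\le\mu R^2/2$. Then Algorithm~\ref{alg} with restarts achieves $\E F(\hat x)-F_*\le\e$ at expected cost
\[
O\Big(\big(T\ln(2T)+\bar\Lambda\sqrt{L/\mu}\big)\ln\frac{\mu R^2}\e\Big).
\]
\item Let $Q=E$, $h(x)=\frac\mu2\|x\|^2$ and $N\ge T$. There is $d$ such that, for every method with budget $N$, some quadratic $\phi$ satisfying Assumption~\ref{as:smooth} has $\|x_*\|\le R$ and, with probability at least $3/4$,
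\[
F(\hat x)-F_*\ge\frac{\mu R^2}{32}\exp\Big(-10^6\,\frac N\Lambda\sqrt{\frac\mu L}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Theorem~\ref{th:upper}, a run of expected cost $O(T\ln(2T)+\bar\Lambda\sqrt{L/\mu})$ from any point $u\in Q$ returns $x$ with
\[
\tfrac\mu2\,\E\|x-x_*\|^2\le\E F(x)-F_*\le\tfrac\mu4\|u-x_*\|^2 .
\]
After $j$ such runs, each started from the previous output, the expected residual is at most $2^{-j}\mu R^2$.

2. Take $\phi_0$ and $K$ as in the second part of the proof of Theorem~\ref{th:lower}. After a rescaling that preserves $\mu/L$, we may assume that $L=82$ and $R=R_0$. Let $x_*$ minimize $\phi_0(Cx)+\frac\mu2\|x\|^2$. The minimizer for $\phi_U$ is $(x_*,0,\dots,0)U^T$. Comparison with the point \eqref{eq:xcirc} shows that $\|x_*\|\le R_0$.

We compute $P'x_*$. Put
\[
\theta=\min\Big\{(1-\la G,Cz\ra)^2+\|Cz\|^2+\mu\|z\|^2:\ z\in\cH,\ P'z=0\Big\}.
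\]
Since $\|G\|\le1$, we have $\theta\ge1/2$. By \eqref{eq:chain}, minimization over $\bar x^k$ splits over the coordinates of $\cH^{\otimes k}$ into scaled copies of this problem. What remains of the objective is
\[
\frac\theta2\Big(\sum_{k=0}^{K-1}\|s^k-s^{k+1}\cdot\psi\|^2+\nu\sum_{k=1}^K\|s^k\|^2\Big),\qquad\nu=\frac\mu{\theta a^2}.
\]
Replacing every $s^k$ by $\sigma_k\psi^{\otimes k}$ is admissible and does not increase any term. So the unique minimizer has this form. The optimality conditions are $(2+\nu)\sigma_k=\sigma_{k-1}+\sigma_{k+1}$ for $1\le k\le K$, with $\sigma_0=1$ and $\sigma_{K+1}=\sigma_K$. Define $\gamma>0$ by $2\cosh\gamma=2+\nu$. Then $\gamma\le\sqrt\nu$, and
\[
aP'x_*^{k-1}=\sigma_k\psi^{\otimes k},\qquad\sigma_k=\frac{\cosh\big(\gamma(K+\frac12-k)\big)}{\cosh\big(\gamma(K+\frac12)\big)}\ge\exp(-\gamma K).
\]

If $\tilde x$ has its rows in $\cV_q$, then $P'\tilde x^{k-1}\in\cT_k(0,q)$. By \eqref{eq:small},
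\[
\|\tilde x-x_*\|^2\ge\sum_{K/2\le k\le K}\frac{\sigma_k^2\big(1-\omega_k(0)\big)}{a^2}\ge\frac{R_0^2}4\exp(-2\gamma K).
\]
Apply Lemma~\ref{lm:lift} with $\eta=\exp(-\gamma K)/8$. On its event, if $\|\hat x\|\le2R_0$, the distance from $\hat x$ to the minimizer is at least $R_0\exp(-\gamma K)/4$. If $\|\hat x\|>2R_0$, this is obvious. Strong convexity gives $F(\hat x)-F_*\ge\mu R_0^2\exp(-2\gamma K)/32$. Finally, $\gamma\le\sqrt{164\mu/L}/a$, and \eqref{eq:K} bounds the exponent.
\end{proof}

\section{Examples of Applications}\label{S:appl}

In this section, we specify $C$ and $\cS$ in several settings and estimate $e(t)$. Each upper estimate comes from an explicit recovery operator, and each lower estimate from one matrix $G$ in \eqref{eq:dual}. The complexity then follows from the general theorems.

\subsection{Block-Coordinate Descent, Directional Search and Finite Sums}

We first check that the standard rates are reproduced. All costs are equal to one.

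\textbf{Blocks and directions.} Let $C=I$, and let $\cS$ consist of the coordinate axes, or of all lines, in $\R^n$. Then $T=n$. For $t\le n$, projection onto $\lfloor t\rfloor$ uniformly chosen distinct axes has squared error $1-\lfloor t\rfloor/n$. The choice $G=I/\sqrt n$ shows that this equals $e(t)^2$. In particular, Assumption~\ref{as:nondeg} holds for the family of all lines.

\textbf{Finite sums.} Let $C=n^{-1/2}(1,\dots,1)^T$, and let $\cS$ consist of the axes. Again $T=n$. Select each index independently with probability $p$ and weight it by $1/(p\sqrt n)$. This operator has expected cost $pn$ and squared error at most $1/(pn)$. By Lemma~\ref{lm:dual}, $e(t)\le2/\sqrt t$. The choice $G=I/\sqrt n$ gives $e(n/2)^2\ge1/(2n)$.

In both cases the sum in \eqref{eq:Lambda} is dominated by a geometric series, and we obtain the following.

\begin{corollary}
We have $\Lambda\asymp\bar\Lambda\asymp n$ for blocks and directions, and $\Lambda\asymp\bar\Lambda\asymp\sqrt n$ for finite sums.
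\end{corollary}

\begin{remark}
These are the factors known from \cite{Nes12,NSp,DGTZ} and from \cite{LZ,AZ}. No logarithm is lost in the term that depends on $\e$. For finite sums, Theorem~\ref{th:lower} ranges over all smooth $\phi$, and its hard function is not separable. The lower bound for separable $\phi$ is due to \cite{WS}.
\end{remark}

\subsection{Overlapping Blocks with Different Costs}

Let $f$ be convex and differentiable on $\R^{n\times d}$, and suppose that, for some $L_j>0$ and all $x,z$,
\[
f(x+z)\le f(x)+\la\nabla f(x),z\ra+\tfrac12\sum_jL_j\|z_j\|^2 .
\]
We are given a family of sets $I\subseteq\{1,\dots,n\}$ that covers all indices. A call returns the block derivatives with indices in $I$ and costs $\cost(I)$. This is problem \eqref{eq:prob} with $C=\mathrm{diag}(\sqrt{L_j})$, $\phi(y)=f(C^{-1}y)$ and $L=1$. Define the fractional covering numbers
\[
\tau(\theta)=\min\Big\{\sum_I\cost(I)z_I:\ z\ge0,\ \sum_{I\ni j}z_I\ge1\text{ whenever }\sqrt{L_j}\ge\theta\Big\},\qquad\Gamma=\max_{\theta>0}\theta\,\tau(\theta).
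\]

\textbf{Recovery operator.} Fix $\delta>0$. Let $z^i$ be an optimal cover for $\theta=2^i\delta$, and put $z=\sum_{i\ge0}2(i+1)z^i$. Call each $I$ independently with probability $1-\exp(-z_I)$, and use $\cR=CP_S$. The expected cost is at most $\sum_i2(i+1)2^{-i}\Gamma/\delta=8\Gamma/\delta$. An index with $2^i\delta\le\sqrt{L_j}<2^{i+1}\delta$ is missed with probability at most $4^{-(i+1)}$. So the operator has error $\delta$, and $e(16\Gamma/\delta)\le\sqrt2\,\delta$ by Lemma~\ref{lm:dual}.

If all $L_j$ are equal to $L_1$, put $\tau=\tau(\sqrt{L_1})$. Taking for $z$ an optimal cover multiplied by $s>0$, we get in the same way $e(2s\tau)\le\sqrt{2L_1}\exp(-s/2)$.

\textbf{Lower estimate.} Let $\tau(\theta)>0$. By linear programming duality, there is a probability vector $\pi$ on $\{j:\sqrt{L_j}\ge\theta\}$ with $\sum_{j\in I}\pi_j\le\cost(I)/\tau(\theta)$ for all $I$. The choice $G=\mathrm{diag}(\sqrt{\pi_j})$ gives $e(\tau(\theta)/2)^2\ge\theta^2/2$.

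\begin{corollary}\label{cor:cover}
In the setting of this subsection, $\Gamma/3\le\Lambda\le23\,\Gamma$. Hence $\mathcal N(\e)$ equals $T+\Gamma R/\sqrt\e$ up to a factor $O(\ln^{3/2}(2T))$, where $T$ is the cost of a cheapest cover. If all $L_j$ are equal, then $\Lambda\asymp\bar\Lambda\asymp\tau\sqrt{L_1}$.
\end{corollary}

\begin{remark}\label{rm:one}
For single blocks of unit cost and $L_1\ge L_2\ge\dots$, we get $\Gamma=\max_jj\sqrt{L_j}$. Up to a logarithm, this is the factor $\sum_j\sqrt{L_j}$ of \cite{AQRY,NSt}, now with an arbitrary convex constraint.

This case also shows why several levels are used. Suppose that the method of \cite{HKR} samples $b$ blocks per step and renews its reference point with probability $p$. By Theorem~4.1 of that paper, the coefficient of $\mu^{-1/2}\ln(1/\e)$ in its cost bound is of order $(b+pn)(\sqrt{L_1}+\sqrt{\mathcal L'/p})$. Here $\mathcal L'$ is a variance constant, which is at least $e(b)^2$ if it is valid for the whole class. For $L_j=j^{-2}$, this coefficient is at least of order $b+\sqrt{n/b}\ge n^{1/3}$, whereas $\bar\Lambda=O(\ln^{3/2}(2n))$.
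\end{remark}

\subsection{Finite Sums with Replicated Data}

Let $f=\frac1n\sum_jf_j$, where each $f_j$ is convex with an $L$-Lipschitz gradient. The terms are stored by $r$ workers. Each worker stores $b$ terms, each term is stored by exactly two workers, and two workers share at most one term. Thus the terms are the edges of a simple $b$-regular graph on $r=2n/b$ vertices. A call to a worker costs one and returns the gradients of its terms. We take $C=n^{-1/2}(1,\dots,1)^T$, so that $T\le r$.

\textbf{Recovery operator.} Call each worker independently with probability $p$. Put $\chi_u=1-1/p$ if worker $u$ is called, and $\chi_u=1$ otherwise. Define
\[
\cR g=\frac1{\sqrt n}\sum_{\text{edges }\{u,v\}}(1-\chi_u\chi_v)\,g_{\{u,v\}} .
\]
The coefficient of an edge vanishes when neither of its ends is called, so this is a recovery operator. Its expected cost is $pr$. The variables $\chi_u$ are independent and centered, with variance at most $1/p$. As in Hoeffding's decomposition \cite{Hoef}, their products over distinct edges are orthogonal. Hence $\cR$ has error $1/(p\sqrt n)$. By Lemma~\ref{lm:dual}, $t\,e(t)\le2\sqrt2\,r/\sqrt n$ for all $t$.

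\textbf{Lower estimate.} At most $r/4$ workers store at most $n/2$ terms. So $G=I/\sqrt n$ gives $e(r/4)^2\ge1/(2n)$.

\begin{corollary}
In the setting of this subsection, $\Lambda\asymp\sqrt n/b$. If $\|u_0-x_*\|\le R$, Algorithm~\ref{alg} achieves $\E F(x_k)-F_*\le\e$ with an expected number of calls
\[
O\Big(r\ln(2r)+\frac{\sqrt n}b\,\ln^{3/2}(2r)\sqrt{\frac{LR^2}\e}\Big).
\]
\end{corollary}

\begin{remark}
By \cite{WS}, in high dimension and for small $\e$, minimizing an average of $q$ such functions on a ball of radius $R$ requires $\Omega(\sqrt{qLR^2/\e})$ gradients of terms. With $q=n$, this shows that the factor $\sqrt n/b$ is necessary even for separable $\phi$. If each term is stored only once, the terms of one worker may coincide, and the same bound with $q=n/b$ gives the factor $\sqrt{n/b}$. Thus the second copy improves the leading term by a factor $\sqrt b$, up to logarithms, for every such graph. Gradient coding \cite{Tandon} also replicates data, with the different aim of recovering the exact gradient when some workers do not answer.
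\end{remark}

\section*{Conclusion}

In this paper, we reduce the dimension-free randomized complexity of smooth convex optimization with a linear gradient oracle to the recovery of one vector. Up to logarithms of the cost of a full gradient, the factor in front of the accelerated rate is $\sup_tt\,e(t)$. Recovery operators give a method, and a dual matrix gives a lower bound against all methods. Coordinate, directional and finite-sum oracles are all covered in this way.

Several questions remain open. We do not determine the complexity within the gap between $\Lambda$ and $\bar\Lambda$, and we do not know whether polynomially many columns suffice for the lower bound. It would also be interesting to find a similar characterization for inexact answers, and for smoothness that is assumed only along the queried subspaces.

\end{document}
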